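\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\wid}{\mathsf{w}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Haus}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{How Smooth Can a Generator of Tokens Be?\\
A Gaussian Isoperimetric Inequality for Arbitrary Codebooks}
\author{Claude}
\date{Autonomous unpublished manuscript}

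\begin{document}
\maketitle

\begin{abstract}
A generator that turns Gaussian noise into tokens must stretch space or tear it. We determine exactly how much. Among all maps that push a standard Gaussian of any dimension to a given law $\mu$, continuous or not, the optimal transport map has the least expected nuclear norm of the Jacobian (Theorem~\ref{thm:main}). For a finite codebook, this solves the Gaussian multi-bubble problem with arbitrary Euclidean surface tensions, arbitrary masses and any number of cells, in every dimension into which the codebook fits. The minimizers are exactly the affine argmax readouts of congruent copies of the codebook (Theorem~\ref{thm:bubble}). The case of equal tensions is the theorem of Milman and Neeman, which we recover without any regularity theory for minimal clusters. We deduce a sharp lower bound on posterior non-commitment for every Lipschitz generator, every readout and every noise level (Theorem~\ref{thm:noise}), and we express the optimal interface cost in fixed dimension through the sphere packing density (Corollary~\ref{cor:constants}). The proofs rest on a convexity theorem: $W_2^2(\mu,N(0,\Sigma))$ is convex in $\Sigma$ for every $\mu$ (Theorem~\ref{thm:concave}).
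\end{abstract}

\section{Introduction}

Few-step deterministic generators do much worse on text latents than on image latents. Wang \cite{wang} proposes a geometric explanation. A generator followed by a categorical readout partitions the Gaussian source into one cell per output, and the walls between cells have a cost. In that work the least weighted wall area controls both the transport error of a Lipschitz generator and, under regularity and alignment conditions, its rate of token flips at vanishing noise.

\paragraph{The interface problem.}
For a codebook $c_1,\dots,c_M$ with frequencies $\pi_i$, the basic quantity is
\begin{equation}\label{eq:problem}
\inf\Big\{\sum_{i<j}|c_i-c_j|\,P(B_i,B_j)\ :\ (B_i)\text{ partitions }\R^n,\ \gamma_n(B_i)=\pi_i\Big\},
\end{equation}
where $P(B_i,B_j)$ is the Gaussian area of the common wall. Wang evaluates the sum on argmax cells to get an upper bound, and applies isoperimetry to one cell at a time to get a lower bound. This gives the order of growth in $M$ for the best codebook. It does not give the value for a given codebook or identify the best generator. It also does not cover overlapping targets, which have no walls.

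Problem \eqref{eq:problem} contains a well-known question. When all distances are equal and $M\le n+1$, it is the Gaussian multi-bubble conjecture, proved by Milman and Neeman \cite{mn}. A vocabulary has unequal distances and far more tokens than dimensions.

\paragraph{Main results.}
Let $\wid(\mu)$ be the largest value of $\E\ip{X}{G}$ over couplings of $X\sim\mu$ with a standard Gaussian $G$.

\emph{(1) An exact stiffness law.} Every generator $T$ of $\mu$ satisfies $\int\|DT\|_*\,d\gamma_n\ge\wid(\mu)$, where $\|\cdot\|_*$ is the sum of the singular values. The optimal transport map gives equality (Theorem~\ref{thm:main}). The target may be atomic, continuous or a mixture.

\emph{(2) The multi-bubble theorem for Euclidean tensions.} If $n$ is at least the affine dimension of the codebook, then \eqref{eq:problem} equals $\wid(\sum_i\pi_i\delta_{c_i})$, the value of a convex program in $M$ variables. We find all minimizers (Theorem~\ref{thm:bubble}).

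\emph{(3) Non-commitment at finite noise.} Observe the output of a $\Lambda$-Lipschitz generator through Gaussian noise of size $s$. On average, the posterior of the decoded token keeps at least a fraction $s/\sqrt{s^2+\Lambda^2}$ of its prior width $\wid$. The fraction is sharp (Theorem~\ref{thm:noise}).

\emph{(4) Convexity in the covariance.} The squared Wasserstein distance from a fixed law to $N(0,\Sigma)$ is convex in $\Sigma$ (Theorem~\ref{thm:concave}). The other results are derived from this one.

\paragraph{Scope.}
The source is Gaussian and the target has a finite second moment. The results concern the geometry of the generating map. They do not bound the number of network evaluations needed to compute it.

\paragraph{Related work.}
For two cells, Theorem~\ref{thm:bubble} is the Gaussian isoperimetric inequality \cite{borell,st}. The closest earlier result is \cite{mn}. Its proof studies the second variation of a minimizing cluster and relies on the regularity of its junctions. We take from it the central role of the weighted graph Laplacian, whose inverse is minus the Hessian of the model profile. For unequal tensions and Lebesgue measure, Lawlor and Morgan \cite{lm} calibrated simplicial cones with fixed boundary, and Lawlor \cite{lawlor} solved the weighted double bubble problem. We know of no earlier solution of the Gaussian problem for general Euclidean tensions, even with three cells.

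Our martingale argument follows proofs of the two-cell inequalities by Bakry and Ledoux \cite{bl}, Barthe and Maurey \cite{bm}, and Eldan \cite{eldan}. Those proofs exploit the explicit one-dimensional profile. The new step is a first-moment bound for many cells (Lemma~\ref{lem:moment}). We obtain it from a real form of the $L^2$ estimate of H\"ormander and Demailly \cite{hormander,demailly}. Real forms of that estimate appear in \cite{cordero}, and Hessian metrics of transport potentials in \cite{kolesnikov}. For Gaussian $\mu$, Theorem~\ref{thm:concave} is the known concavity of matrix fidelity \cite{bjl}.

Salmona et al.\ \cite{salmona} used two-cell isoperimetry to bound Lipschitz generators of multimodal laws. Mulgund \cite{mulgund} proved that the regular simplex maximizes Gaussian width among codebooks of unit vectors. There the codebook varies, whereas here it is fixed and the partition varies.

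\section{Setup and Definitions}\label{sec:setup}

\paragraph{Source and generator.}
We write $\gamma_n$ for the standard Gaussian measure on $\R^n$, $\varphi$ for its density, and $G$ for a standard Gaussian vector of the appropriate dimension. A generator is a map $T\in L^2(\gamma_n;\R^d)$, and $T_\#\gamma_n$ is its output law. Matrices carry the inner product $\ip{A}{A'}=\tr(A^\top A')$. For functions of bounded variation we follow \cite{afp}.

\begin{definition}[total stiffness]
If $T$ has locally bounded variation, put $\En(T)=\int\varphi\,d\|DT\|_*$, where $\|DT\|_*$ is the variation of the matrix measure $DT$ in the nuclear norm. Otherwise put $\En(T)=\infty$.
\end{definition}

For Sobolev maps, $\En(T)=\E\|DT(G)\|_*$. If $(B_i)$ is a finite partition into sets of locally finite perimeter, the derivative of $\sum_ic_i\mathbf 1_{B_i}$ has rank one on each wall. Hence
\begin{equation}\label{eq:walls}
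\En\Big(\sum_ic_i\mathbf 1_{B_i}\Big)=\sum_{i<j}|c_i-c_j|\,P(B_i,B_j),
\qquad P(B_i,B_j)=\int_{\partial^*B_i\cap\partial^*B_j}\varphi\,d\Haus^{n-1}.
\end{equation}

\begin{definition}[width]
For a law $\mu$ on $\R^d$ with finite second moment and a matrix $\Sigma\succeq0$, put $\wid_\Sigma(\mu)=\max\E\ip{X}{\Sigma^{1/2}G}$, the maximum being over couplings of $X\sim\mu$ and $G\sim\gamma_d$. The \emph{width} of $\mu$ is $\wid(\mu)=\wid_{\Id}(\mu)$.
\end{definition}

The width is also called the maximal covariance with the Gaussian. It scales linearly, is unchanged by isometric embeddings, and vanishes only on point masses. By Brenier's theorem \cite{brenier}, some convex $\psi$ satisfies $(\nabla\psi)_\#\gamma_d=\mu$, and any such map gives an optimal coupling. Gluing couplings, and applying Brenier's theorem to the linear map $(AA^\top)^{1/2}$, gives
\begin{equation}\label{eq:wfacts}
|\wid(\mu)-\wid(\nu)|\le\sqrt d\,W_2(\mu,\nu),\qquad \wid(\Law(AG))=\|A\|_*.
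\end{equation}

\paragraph{Argmax cells and the profile.}
Fix distinct $c_1,\dots,c_M\in\R^d$. Let $C$ be the matrix with rows $c_i$, and put $\kappa_{ij}=|c_i-c_j|$ and $n_{ij}=(c_i-c_j)/\kappa_{ij}$. For offsets $\lambda\in\R^M$ define
\[
\psi_\lambda(y)=\max_i\big(\ip{c_i}{y}+\lambda_i\big),\qquad H(\lambda)=\E\psi_\lambda(G).
\]
Let $\Omega_i$ be the cell on which index $i$ attains the maximum, and let $A_{ij}$ be the Gaussian area of $F_{ij}=\Omega_i\cap\Omega_j$. Define the Laplacian $L$ and the profile $I$ by
\[
v^\top Lv=\sum_{i<j}\frac{A_{ij}}{\kappa_{ij}}(v_i-v_j)^2,\qquad I(p)=\wid\Big(\sum_ip_i\delta_{c_i}\Big).
\]
The inverse $L^{-1}$ is taken on vectors with zero sum. The next lemma is standard in semi-discrete transport \cite{aha,kmt}. Appendix~\ref{app:cells} gives a proof.

\begin{lemma}[argmax cells]\label{lem:cells}
For each positive probability vector $p$ there is a unique $\lambda=\lambda(p)$ with zero sum such that $\gamma_d(\Omega_i)=p_i$ for all $i$. The argmax coupling is the only optimal one, and
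\[
I(p)=\min_{\lambda'}\{H(\lambda')-\ip{\lambda'}{p}\}=\sum_{i<j}\kappa_{ij}A_{ij}=\tr(C^\top LC).
\]
The function $H$ is $C^2$ near $\lambda(p)$, with Hessian $L=L(p)$ at that point. The profile is $C^2$ on the open simplex, with $D\lambda=L^{-1}$ and $\nabla^2I=-L^{-1}$.
\end{lemma}

\section{The Width Mechanism}\label{sec:mechanism}

The central result says that the width of the target is the least stiffness of a generator.

\begin{theorem}[stiffness law]\label{thm:main}
For all $n,d\ge1$ and every $T\in L^2(\gamma_n;\R^d)$,
\[
\En(T)\ \ge\ \wid(T_\#\gamma_n).
\]
Equality holds when $n=d$ and $T$ is the gradient of a convex function. Hence $\min\{\En(T):T_\#\gamma_n=\mu\}=\wid(\mu)$ for every $n\ge d$.
\end{theorem}

For $n=d$, integration by parts gives the easy bound $\En(T)\ge\E\ip{T(G)}{G}$. That bound sees only the coupling defined by $T$, and it is zero for even maps. The theorem replaces this coupling by the best one. The proof has two ingredients.

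\begin{theorem}[concavity in the covariance]\label{thm:concave}
For every law $\mu$ on $\R^d$ with finite second moment, $\Sigma\mapsto\wid_\Sigma(\mu)$ is concave on positive semidefinite matrices. Equivalently,
\[
W_2^2\big(\mu,N(0,\Sigma)\big)=\int|x|^2\,d\mu+\tr\Sigma-2\wid_\Sigma(\mu)
\]
is convex in $\Sigma$. If $\mu$ has finite support not contained in an affine hyperplane, the concavity is strict on positive definite matrices.
\end{theorem}

Call a partition of $\R^n$ a \emph{model partition} if, up to null sets, it consists of the cells of $\arg\max_i(\ip{u_i}{x}+b_i)$, where $b_i\in\R$ and $|u_i-u_j|=|c_i-c_j|$ for all $i,j$.

\begin{lemma}[first moments of a partition]\label{lem:moment}
Let $(B_i)$ be a measurable partition of $\R^n$ with positive Gaussian masses $p_i$. Let $Z$ be the $M\times n$ matrix with rows $\int_{B_i}x\,d\gamma_n$. Then
\[
\tr\big(Z^\top L(p)^{-1}Z\big)\le I(p).
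\]
If equality holds, then $(B_i)$ is a model partition.
\end{lemma}

\begin{proof}[Proof sketch (full proofs in Appendices~\ref{app:concave} and~\ref{app:main})]
\emph{Concavity.} Perturb the covariance in a direction $K$, and let $g$ be the Hessian of the Brenier potential. The second variation of the width has one negative term, $-\E\tr(KgK)$. Its positive term is the squared distance of the field $gKy$ from gradients. The curl of this field is $gK-Kg$. H\"ormander's estimate in the metric $g$ bounds the distance by the curl, and the negative term dominates.

\emph{First moments.} Use the rows of $L^{-1}Z$ as a second codebook. The given partition shows that its width is at least $\tr(Z^\top L^{-1}Z)$. By concavity its width lies below the tangent line at the original codebook. Comparing the two bounds gives the lemma.

\emph{Stiffness.} Reveal the seed along a Brownian path, and let $p_t$ be the posterior of the token at time $t\in[0,1)$. By It\^o's formula and the lemma, $I(p_t)/\sqrt{1-t}$ is a submartingale. The resulting inequality extends by density to all generators. For smooth $T$ and $t$ near $1$, the posterior is nearly Gaussian, with width $\sqrt{1-t}\,\|DT\|_*$ to first order.
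\end{proof}

\section{Non-Commitment at Every Noise Level}\label{sec:noise}

After rescaling, a denoiser sees $X+s\eps$, where $X$ is the clean latent and $\eps$ is standard Gaussian. The product law of \cite{wang} relates the remaining uncertainty about the token to the Lipschitz constant of the generator. It holds as $s\downarrow0$, under transversality and alignment hypotheses. If uncertainty is measured by the width of the posterior, neither the limit nor the hypotheses are needed.

\begin{theorem}[sharp non-commitment]\label{thm:noise}
Let $X=T(S)$, where $S\sim\gamma_n$ and $T$ is a $\Lambda$-Lipschitz map into a Euclidean space. Let $V$ be any square-integrable random vector, and let $\eps$ be standard Gaussian and independent of $(S,V)$. For every $s>0$,
\[
\E\,\wid\big(\Law(V\mid X+s\eps)\big)\ \ge\ \frac{s}{\sqrt{s^2+\Lambda^2}}\ \wid(\Law V).
\]
Equality holds for all $s$ if $X=\Lambda S$ and $V=\nabla\psi(S)$ with $\psi$ convex. In particular, the constant is sharp for every nondegenerate law of $V$.
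\end{theorem}

\begin{proof}[Proof sketch (full proof in Appendix~\ref{app:noise})]
Theorem~\ref{thm:main} implies an inequality for soft token assignments, analogous to Bobkov's \cite{bobkov}. Let $\Theta(\tau)$ be the mean posterior width at noise variance $\tau$. Applied to the posterior, the inequality says that $(\Lambda^2+\tau)\Theta(\tau)^2$ has derivative at least $\wid(\Law V)^2$.
\end{proof}

\paragraph{Application to token generators.}
Take $V$ to be an embedding of the token decoded from $X$. The readout may be nonlinear or random. For a generator composed of steps $T_k$, one may take $\Lambda=\prod_k\Lip(T_k)$. Reducing the mean posterior width to a fraction $\eta$ of the prior width then requires
\[
\prod_k\Lip(T_k)\ \ge\ s\sqrt{\eta^{-2}-1}.
\]

\paragraph{The choice of loss matters.}
The Standard Simplex Conjecture \cite{im} asserted that simplicial cells of equal mass maximize the probability that two positively correlated seeds receive the same label. Its analogue for unequal masses is false \cite{hmn}, and Lu \cite{lu} recently disproved the conjecture itself for many cells. For posterior width, Theorem~\ref{thm:noise} shows that argmax cells are optimal for all masses and all noise levels.

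\section{Escape Mechanisms}\label{sec:escape}

Wang identifies two ways around the bounds for deterministic continuous generators. Theorem~\ref{thm:main} applies to both.

\paragraph{Stochastic re-injection.}
A sampler that draws fresh Gaussian noise at finitely many steps is a function of one longer Gaussian seed. The bound $\wid(\mu)$ does not depend on the length of the seed. Once the seed is as long as the output, further noise cannot lower the least total stiffness.

\paragraph{Categorical commitment.}
Hard selections make $T$ discontinuous, and \eqref{eq:walls} charges for the jumps. Commitment therefore removes the Lipschitz constraint but leaves the same lower bound on total stiffness. Conversely, the smooth maps $x\mapsto\E\nabla\psi(rx+\sqrt{1-r^2}\,G)$ have stiffness $r\,\wid(\mu)$ and converge to the Brenier map $\nabla\psi$ as $r\uparrow1$. For approximate generation of any kind, \eqref{eq:wfacts} gives
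\[
\En(T)\ \ge\ \wid(\mu)-\sqrt d\;W_2(T_\#\gamma_n,\mu).
\]

\section{Separated-Mode Transport Theory}\label{sec:separated}

We now solve \eqref{eq:problem}. The proofs are in Appendices~\ref{app:main} and~\ref{app:constants}.

\begin{theorem}[Gaussian multi-bubbles with Euclidean tensions]\label{thm:bubble}
Let $c_1,\dots,c_M\in\R^d$ be distinct and let $\pi$ be a positive probability vector. Every partition of $\R^n$ into sets of locally finite perimeter with $\gamma_n(B_i)=\pi_i$ satisfies
\[
\sum_{i<j}|c_i-c_j|\,P(B_i,B_j)\ \ge\ I(\pi)=\min_{\lambda\in\R^M}\Big\{\E\max_i\big(\ip{c_i}{G}+\lambda_i\big)-\ip{\lambda}{\pi}\Big\}.
\]
Equality holds if and only if $(B_i)$ is a model partition. In particular, the bound is attained if and only if $n$ is at least the affine dimension of the codebook.
\end{theorem}

A regular simplex gives the theorem of \cite{mn}, including uniqueness. Every three-point metric embeds in the plane, so the Gaussian double bubble problem in dimension $n\ge2$ is solved for all positive tensions satisfying the triangle inequalities. The number of cells is not restricted by the dimension.

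Two constants from \cite{wang} can now be evaluated. The first is $\mathfrak J$, the value of \eqref{eq:problem} with a barrier metric $\kappa(i,j)$ in place of $|c_i-c_j|$. The second is $\mathcal P_{n,M}$, the infimum of \eqref{eq:problem} over equal-mass codebooks of $M$ points in $\R^n$, normalized to have mutual distances at least $1$. For fixed $n$, Wang shows that $\mathcal P_{n,M}$ has order $M^{1/n}$.

\begin{corollary}[interface constants]\label{cor:constants}
\textup{(i)} If $u_i\in\R^n$ satisfy $|u_i-u_j|\le\kappa(i,j)\le D|u_i-u_j|$, then $\nu=\sum_i\pi_i\delta_{u_i}$ satisfies $\wid(\nu)\le\mathfrak J\le D\,\wid(\nu)$. In particular, $\mathfrak J=\wid(\nu)$ for an isometric embedding.

\textup{(ii)} Let $\Delta_n$ be the optimal sphere packing density in $\R^n$, and let $F_n$ be the distribution function of $|G|$ for $G\sim\gamma_n$. Then
\[
\lim_{M\to\infty}\frac{\mathcal P_{n,M}}{M^{1/n}}=\frac{\E\big[\,|G|\,F_n(|G|)^{1/n}\big]}{2\,\Delta_n^{1/n}}.
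\]
\end{corollary}

\section{Discussion and Limitations}

The width of a target is the least total stiffness of any generator of it. For a codebook it is also the least weighted wall area, and it sets the least posterior uncertainty at each noise level. The optimal transport map attains all three bounds. For tokens, that map is an affine argmax readout.

\paragraph{Limitations.}
The barrier metric of \cite{wang} need not be Euclidean. In that case we determine $\mathfrak J$ only up to the distortion $D$. If the seed has lower dimension than the codebook, Theorem~\ref{thm:bubble} gives a lower bound but not the minimum. We classify the equality cases of Theorem~\ref{thm:main} only for finitely supported targets. Finally, total stiffness is an average, so the Brenier map need not have the least Lipschitz constant. It may also be hard to compute.

\appendix

\section{Proof of Lemma~\ref{lem:cells} (Argmax Cells)}\label{app:cells}

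Write $\ell_i(y)=\ip{c_i}{y}+\lambda_i$. The function $H$ is convex and Lipschitz. Ties have probability zero, so $\partial_iH=\gamma_d(\Omega_i)$. Since $H(\lambda)\ge\max_i\lambda_i$ and $p$ is positive, $H(\lambda)-\ip{\lambda}{p}$ is coercive modulo constants. It has a minimizer, at which the cells have masses $p$.

For any coupling of a label $J\sim p$ with $G$, and any $\lambda$,
\begin{equation}\label{eq:weak}
\E\ip{c_J}{G}\le H(\lambda)-\ip{\lambda}{p},
\end{equation}
with equality exactly when $G\in\Omega_J$ almost surely. This proves the dual formula and the uniqueness of the optimal coupling. The distributional Hessian of $\psi_\lambda$ is
\begin{equation}\label{eq:hess}
D^2\psi_\lambda=\sum_{i<j}\kappa_{ij}\,n_{ij}n_{ij}^\top\,\Haus^{d-1}|_{F_{ij}}.
\end{equation}
Gaussian integration by parts gives $I(p)=\E\ip{\nabla\psi_\lambda(G)}{G}=\sum_{i<j}\kappa_{ij}A_{ij}=\tr(C^\top LC)$. For zero offsets this is the Gaussian-width identity of \cite{wang}.

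Consider the open set of offsets for which all cells have positive mass. There, no three of the $\ell_i$ agree on a hyperplane. Otherwise one would be a strict convex combination of the other two, and its cell would be null. So for $k\ne i,j$, the function $\ell_k-\ell_i$ is nonzero almost everywhere on $\{\ell_i=\ell_j\}$. By dominated convergence, $A_{ij}$ is continuous in $\lambda$.

Changing $\lambda_j$ moves one bounding hyperplane of $\Omega_i$ at speed $1/\kappa_{ij}$. Fubini's theorem gives $\partial_j\gamma_d(\Omega_i)=-A_{ij}/\kappa_{ij}$ for $j\ne i$. The masses sum to one, so $H$ is $C^2$ with Hessian $L$.

A generic segment between two cells crosses only facets of positive area. The graph with weights $A_{ij}$ is therefore connected, and $\ker L$ consists of the constants. This gives uniqueness of $\lambda(p)$. The inverse function theorem gives $D\lambda=L^{-1}$, and the dual formula gives $\nabla I=-\lambda$. \qed

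\section{Proof of Theorem~\ref{thm:concave} (Concavity in the Covariance)}\label{app:concave}

In this appendix $\E$ denotes integration in $y\sim\gamma_d$. Fix a symmetric matrix $K$, and put
\[
\Box=\sum_{i,j}K_{ij}\partial_i\partial_j,\qquad h_1=\frac{\Box\varphi}{\varphi}=y^\top Ky-\tr K,\qquad h_2=\frac{\Box^2\varphi}{\varphi}.
\]
For a matrix $g\succeq0$, write $|v|_g^2=v^\top gv$ and define
\[
\Psi(g)=\inf_{\beta^\top=-\beta}\tr\big((K-\beta)^\top g\,(K-\beta)\big)\ \ge\ 0.
\]
As an infimum of linear functions, $\Psi$ is positively homogeneous and superadditive. For a unit vector $v$, the vector $\beta v$ ranges over $v^\perp$, so $\Psi(vv^\top)=(v^\top Kv)^2$.

\subsection{An $L^2$ estimate in a Hessian metric}

The next proof is H\"ormander's argument \cite{hormander,demailly} for two-forms, written in real coordinates.

\begin{lemma}\label{lem:hormander}
Let $\psi$ be smooth. Suppose that $g=\nabla^2\psi$ is uniformly positive definite and that $g$ and all its derivatives are bounded. Then there is $\chi\in H^1_{\mathrm{loc}}(\R^d)$ such that $\E|\nabla\chi|^2_{g^{-1}}\le\E|Ky|_g^2$ and
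\[
2\,\E\ip{\nabla\chi}{Ky}-\E|\nabla\chi|^2_{g^{-1}}\ \ge\ \E[\psi h_2]+\E\Psi(g).
\]
\end{lemma}

\begin{proof}
Repeated indices are summed, and subscripts on $\psi$ denote derivatives. The adjoint of $\partial_k$ in $L^2(\gamma_d)$ is $\delta_k=y_k-\partial_k$. It satisfies $\partial_k\delta_l=\delta_l\partial_k+\mathbf 1_{k=l}$. For a matrix field $Q$ put $(\delta Q)_i=\delta_kQ_{ik}$. Then $\E\ip{v}{\delta Q}=\E\ip{Dv}{Q}$ and $\delta K=Ky$.

\emph{Step 1: an identity.} Let $Q$ be either the constant field $K$ or a skew field $\beta\in C_c^\infty$. Integration by parts gives
\begin{align}
\E|\delta Q|_g^2&=\E\big[Q_{ik}\,\partial_k(g_{ij}\,\delta_lQ_{jl})\big]\notag\\
&=\E\big[Q_{ik}\psi_{ijk}\,\delta_lQ_{jl}\big]+\E\tr(Q^\top gQ)+\E\big[\partial_l(Q_{ik}g_{ij})\,\partial_kQ_{jl}\big].\label{eq:ibp}
\end{align}
For $Q=K$, the last term vanishes and the first equals $\E\,\Box^2\psi$. Thus
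\begin{equation}\label{eq:idK}
\E|Ky|_g^2=\E[\psi h_2]+\E\tr(KgK).
\end{equation}
For $Q=\beta$, the symmetry of third derivatives gives $\beta_{ik}\psi_{ijk}=0$ and $\psi_{ijl}\,\partial_k\beta_{jl}=0$. Thus
\begin{equation}\label{eq:idbeta}
\E|\delta\beta|_g^2=\E\tr(\beta^\top g\beta)+\E R,\qquad R=g_{ij}\,\partial_l\beta_{ik}\,\partial_k\beta_{jl}.
\end{equation}

\emph{Step 2: the sign of $R$.} For a skew field $f$, let $(df)_{kjl}=\partial_kf_{jl}+\partial_jf_{lk}+\partial_lf_{kj}$. Put $t_{kjl}=(g\,\partial_k\beta\,g)_{jl}$, which is skew in $j,l$. Put $s_{kjl}=\psi_{kja}\beta_{ab}g_{bl}$. Then
\[
\partial_k(g\beta g)_{jl}=t_{kjl}+s_{kjl}-s_{lkj}.
\]
The terms in $s$ cancel in the cyclic sum, so $d(g\beta g)_{kjl}=t_{kjl}+t_{jlk}+t_{lkj}$.

At a given point, express the trilinear form $t$ in a $g$-orthonormal basis, and take norms in that basis. Then $R=\sum t_{kjl}t_{ljk}$, and
\[
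|d(g\beta g)|^2=3|t|^2+6\sum t_{kjl}t_{lkj}=3|t|^2-6R.
\]
So $R\ge-\frac16|d(g\beta g)|^2$, and \eqref{eq:idbeta} gives
\begin{equation}\label{eq:apriori}
\E\tr(\beta^\top g\beta)\le\E|\delta\beta|_g^2+\tfrac16\E|d(g\beta g)|^2.
\end{equation}

This extends to every skew $\beta\in L^2(\gamma_d)$ for which the distributions $\delta\beta$ and $d(g\beta g)$ lie in $L^2(\gamma_d)$. Indeed, the commutators of these two operators with a cutoff at radius $r$ have norm $O(1/r)$, so we may assume compact support. Both operators have first order and smooth coefficients. By Friedrichs' lemma, mollifications of $\beta$ then converge in both graph norms.

\emph{Step 3: the curl of $gKy$.} Give the square-integrable skew fields the equivalent inner product $\E\ip{g\beta g}{\beta'}$. The fields with $d(g\beta g)=0$ form a closed subspace. Split a skew field $\beta\in C_c^\infty$ as $\beta_1+\beta_2$, with $\beta_1$ in this subspace and $\beta_2$ orthogonal to it. Then
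\[
\E\ip{f}{\beta_2}=0\quad\text{for all skew }f\in L^2(\gamma_d)\text{ with }df=0.
\]
Taking $f=Dv-Dv^\top$ with $v\in C_c^\infty$ shows that $\delta\beta_2=0$. Hence $\delta\beta_1=\delta\beta$, and \eqref{eq:apriori} gives
\[
\E\tr(\beta_1^\top g\beta_1)\le\E|\delta\beta|_g^2.
\]

The Jacobian of $gKy$ is $gK$ plus a symmetric matrix. Hence $f=gK-Kg$ is bounded and satisfies $df=0$. It follows that
\[
\E\ip{gKy}{\delta\beta}=\E\ip{gK}{\beta}=\E\ip{gK}{\beta_1}.
\]
By the definition of $\Psi$, we have pointwise
\[
2\ip{gK}{\beta_1}\le\tr(KgK)-\Psi(g)+\tr(\beta_1^\top g\beta_1).
\]
Together these give
\begin{equation}\label{eq:dual}
2\,\E\ip{gKy}{\delta\beta}-\E|\delta\beta|_g^2\ \le\ \E\tr(KgK)-\E\Psi(g).
\end{equation}

\emph{Step 4: projection.} In the norm $(\E|\cdot|_g^2)^{1/2}$, let $\xi$ be the orthogonal projection of $Ky$ onto the closure of $\{\delta\beta:\beta\in C_c^\infty\text{ skew}\}$. The supremum of the left side of \eqref{eq:dual} is $\E|\xi|_g^2$.

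The field $g(Ky-\xi)$ annihilates every $\delta\beta$, so its distributional Jacobian is symmetric. It therefore equals $\nabla\chi$ for some $\chi\in H^1_{\mathrm{loc}}$. Orthogonality gives
\[
\E\ip{\nabla\chi}{Ky}=\E|\nabla\chi|^2_{g^{-1}}=\E|Ky|_g^2-\E|\xi|_g^2.
\]
Now apply \eqref{eq:idK} and \eqref{eq:dual}.
\end{proof}

\subsection{Passage to argmax cells}

Fix a codebook and positive masses $p$. Let $\lambda=\lambda(p)$ and $\psi=\psi_\lambda$. We identify a vector $\chi\in\R^M$ with the function equal to $\chi_i$ on $\Omega_i$, and set
\[
\mathcal Q(\chi)=\E[\psi h_2]-2\,\E[\chi h_1]+\chi^\top L\chi.
\]

\begin{lemma}\label{lem:discrete}
There is $\chi\in\R^M$ with $\mathcal Q(\chi)\le-\sum_{i<j}\kappa_{ij}A_{ij}\,(n_{ij}^\top Kn_{ij})^2$.
\end{lemma}

\begin{proof}
Let $\zeta_r$ be a smooth probability density supported in the ball of radius $r\le1$. Since $\nabla\psi$ is bounded, Lemma~\ref{lem:hormander} applies to $\psi^r=\psi*\zeta_r+r|y|^2/2$. Write $g_r=D^2\psi*\zeta_r+r\,\Id$ for its Hessian and $\chi^r$ for the resulting function.

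By \eqref{eq:hess}, $\E[(1+|y|)^4\tr g_r]$ is bounded uniformly in $r$. Hence so is $\E|\nabla\chi^r|^2_{g_r^{-1}}$. By Cauchy--Schwarz, so is $\E[(1+|y|)^2|\nabla\chi^r|]$.

After subtracting constants, compactness in $BV_{\mathrm{loc}}$ gives a sequence $r\to0$ along which $\chi^r\to\chi$ in $L^1_{\mathrm{loc}}$, with the gradients converging weakly as measures. On a compact subset of the interior of a cell, $g_r=r\,\Id$ for small $r$, so $\nabla\chi^r\to0$ in $L^2$ there. Thus $\chi$ is constant on each cell, and
\[
D\chi=\sum_{i<j}(\chi_i-\chi_j)\,n_{ij}\,\Haus^{d-1}|_{F_{ij}}.
\]

We pass to the limit in each term of Lemma~\ref{lem:hormander}. Clearly $\E[\psi^rh_2]\to\E[\psi h_2]$. The weighted bound on the gradients controls the tails, so
\[
\E\ip{\nabla\chi^r}{Ky}\to\int\varphi\,\ip{Ky}{dD\chi}=\E[\chi h_1].
\]
For a continuous vector field $v$ of compact support,
\begin{align*}
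\E|\nabla\chi^r|^2_{g_r^{-1}}&\ge2\,\E\ip{\nabla\chi^r}{v}-\E|v|^2_{g_r}\\
&\to\sum_{i<j}\int_{F_{ij}}\Big(2(\chi_i-\chi_j)\ip{v}{n_{ij}}-\kappa_{ij}\ip{v}{n_{ij}}^2\Big)\varphi\,d\Haus^{d-1}.
\end{align*}
Let $v$ approximate, in $L^2$ of the facets, the field equal to $(\chi_i-\chi_j)n_{ij}/\kappa_{ij}$ on $F_{ij}$. This gives $\liminf\E|\nabla\chi^r|^2_{g_r^{-1}}\ge\chi^\top L\chi$.

Finally, $\Psi$ is an infimum of nonnegative linear functions, so
\[
\Psi(g_r)\ge\zeta_r*\sum_{i<j}\kappa_{ij}\,\Psi(n_{ij}n_{ij}^\top)\,\Haus^{d-1}|_{F_{ij}}.
\]
Hence $\liminf\E\Psi(g_r)\ge\sum_{i<j}\kappa_{ij}A_{ij}(n_{ij}^\top Kn_{ij})^2$. The four limits prove the lemma.
\end{proof}

\subsection{Concavity}

We have $\wid_\Sigma(\mu)=\wid((\Sigma^{1/2})_\#\mu)$. By \eqref{eq:wfacts}, it suffices to treat $\mu=\sum_ip_i\delta_{c_i}$ and positive definite $\Sigma$. A linear change of the codebook moves any given $\Sigma$ to $\Id$.

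Put $\theta(t)=\wid_{\Id+2tK}(\mu)$. The density of $N(0,\Id+2tK)$ satisfies $\partial_t\varphi_t=\Box\varphi_t$. It equals $\varphi\,(1+th_1+\frac12t^2h_2)$ up to $O(|t|^3)$ in $L^1((1+|y|)\,dy)$. Apply weak duality, as in \eqref{eq:weak}, with offsets $\lambda-t\chi$:
\begin{align}
\theta(t)&\le H(\lambda-t\chi)-\ip{\lambda-t\chi}{p}+t\,\E[\psi_{\lambda-t\chi}h_1]+\tfrac12t^2\,\E[\psi h_2]+O(|t|^3)\notag\\
&=\theta(0)+t\,\E[\psi h_1]+\tfrac12t^2\mathcal Q(\chi)+o(t^2).\label{eq:second}
\end{align}
The second line uses Lemma~\ref{lem:cells} and the bounded almost everywhere convergence of $(\psi_{\lambda-t\chi}-\psi)/t$ to $-\chi$.

By Lemma~\ref{lem:discrete}, $\theta(t)+\theta(-t)-2\theta(0)\le o(t^2)$. This holds at every positive definite matrix and in every direction. A continuous function on an interval whose upper symmetric second derivative is everywhere nonpositive is concave. This proves concavity.

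\subsection{Strictness}

Suppose the codebook affinely spans $\R^d$ and $\theta$ is affine near $0$. We show that the form $q(v)=v^\top Kv$ vanishes.

By \eqref{eq:second}, $\mathcal Q\ge0$ on $\R^M$. Lemma~\ref{lem:discrete} and \eqref{eq:hess} then give $\Box\psi=0$ as a distribution. Thus $\E[\psi h_2]=0$. Now $\mathcal Q\ge0$ and $\mathcal Q(0)=0$, so the linear part of $\mathcal Q$ vanishes. Taking $\chi_i=q(c_i)$ gives
\[
\E[q(\nabla\psi)\,h_1]=0.
\]
A mollification $\tilde\psi$ of $\psi$ is convex and satisfies $\Box\tilde\psi=0$. With $g=\nabla^2\tilde\psi$, this gives $\Box\,q(\nabla\tilde\psi)=2\tr(KgKg)\ge0$. In the limit, $\Box\,q(\nabla\psi)$ is a nonnegative tempered measure. Its integral against $\varphi$ is zero, so
\begin{equation}\label{eq:rigid}
\Box\,q(\nabla\psi)=0.
\end{equation}

The finitely many subdifferentials of $\psi$ cover the convex hull of the codebook. So some $\Pi=\partial\psi(y_0)$ is a $d$-dimensional polytope. Near $y_0$, the function $\psi-\psi(y_0)$ is the support function of $\Pi$ evaluated at $y-y_0$. In particular, each face of $\Pi$ is the subdifferential at some point. We show by induction on dimension that $q$ vanishes on the direction space of each face.

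\emph{Edges.} Near a point whose subdifferential is an edge with vector $e$, the function $\psi$ is affine plus $(\ip{e}{y}-a)_+$. So $\Box\psi=0$ gives $q(e)=0$.

\emph{Two-dimensional faces.} A nonzero quadratic form on a plane vanishes on at most two lines. A face on whose plane $q\ne0$ must therefore be a parallelogram, with edge vectors $e,e'$ satisfying $e^\top Ke'\ne0$. Near a corresponding point,
\[
\nabla\psi=c+e\,\mathbf 1\{\ip{e}{y}>a\}+e'\,\mathbf 1\{\ip{e'}{y}>a'\}.
\]
The operator $\Box$ annihilates functions of $\ip{e}{y}$ alone and functions of $\ip{e'}{y}$ alone. So $\Box\,q(\nabla\psi)$ is locally $4(e^\top Ke')^2$ times the product of the Dirac distributions in $\ip{e}{y}-a$ and $\ip{e'}{y}-a'$. This contradicts \eqref{eq:rigid}.

\emph{Higher faces.} A polytope of dimension at least three has at least three pairwise nonparallel facets. A nonzero quadratic form vanishes on at most two linear hyperplanes. This completes the induction.

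The direction space of $\Pi$ is $\R^d$, so $K=0$. \qed

\section{Proofs of Lemma~\ref{lem:moment} and Theorems~\ref{thm:main} and~\ref{thm:bubble}}\label{app:main}

\subsection{First moments}

Write $I=I(p)$, $L=L(p)$ and $\lambda=\lambda(p)$. The columns of $Z$ have zero sum. Let $U=L^{-1}Z$, with rows $u_i\in\R^n$, and put
\[
a=\tr(Z^\top L^{-1}Z)=\ip{U}{Z}=\tr(U^\top LU).
\]
For $t\in[0,1]$ define
\[
\nu=\sum_ip_i\delta_{(c_i,u_i)},\qquad \Sigma_t=\diag\big((1-t)\Id_d,\ t\,\Id_n\big),\qquad \theta(t)=\wid_{\Sigma_t}(\nu).
\]
By Theorem~\ref{thm:concave}, $\theta$ is concave. We have $\theta(0)=I$. The coupling defined by $(B_i)$ gives $\theta(1)\ge\ip{U}{Z}=a$.

Put $r=\sqrt{t/(1-t)}$. Scaling and \eqref{eq:weak} give, as $t\downarrow0$,
\[
\theta(t)\le\sqrt{1-t}\,\big(\E H(\lambda+rUG)-\ip{\lambda}{p}\big)
=\sqrt{1-t}\,\big(I+\tfrac12r^2a+o(r^2)\big).
\]
The expansion is valid because $H$ is globally Lipschitz and is $C^2$ near $\lambda$. The right side is $I+\frac t2(a-I)+o(t)$. By concavity,
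\[
\theta(t)\le I+\tfrac t2(a-I)\qquad\text{for all }t\in[0,1].
\]
At $t=1$ we get $a\le(I+a)/2$, that is, $a\le I$.

Suppose $a=I$. Then $\theta(0)=\theta(1)=I$ and $\theta\le I$, so $\theta$ is constant. Apply the strict part of Theorem~\ref{thm:concave} in the affine hull of the support of $\nu$. It shows that the quadratic forms $\Sigma_0$ and $\Sigma_1$ agree on the direction space of that hull. Hence $|u_i-u_j|=|c_i-c_j|$ for all $i,j$.

Also $\ip{U}{Z}=\theta(1)$, so $(B_i)$ defines an optimal coupling for the codebook $(u_i)$. By Lemma~\ref{lem:cells} it is an argmax partition for that codebook. This proves Lemma~\ref{lem:moment}. \qed

\subsection{The stiffness law}

Let $(W_t)$ be a standard Brownian motion in $\R^n$. For $t<1$ put $T_{t,x}(z)=T(x+\sqrt{1-t}\,z)$.

\emph{Step 1: finitely many values.} Let $T=\sum_ic_i\mathbf 1_{B_i}$, with distinct $c_i$ and measurable cells of positive masses $\pi_i$. Let $p(t,x)$ and $Z(t,x)$ be the mass vector and the moment matrix of the partition $((B_i-x)/\sqrt{1-t})_i$. The function $p$ is smooth and positive, and $D_xp=Z/\sqrt{1-t}$.

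The process $p_t=p(t,W_t)$ is a martingale. With $Z_t=Z(t,W_t)$, Lemma~\ref{lem:moment} gives
\[
\Gamma_t:=I(p_t)-\tr\big(Z_t^\top L(p_t)^{-1}Z_t\big)\ge0.
\]
By It\^o's formula and $\nabla^2I=-L^{-1}$, the process $I(p_t)/\sqrt{1-t}$ has drift $\frac12(1-t)^{-3/2}\Gamma_t$. This process is bounded on compact subintervals of $[0,1)$. Localization and monotone convergence therefore give
\begin{equation}\label{eq:deficit}
\frac{\E I(p_t)}{\sqrt{1-t}}=I(\pi)+\frac12\int_0^t\frac{\E\Gamma_r}{(1-r)^{3/2}}\,dr.
\end{equation}
In particular,
\begin{equation}\label{eq:local}
\sqrt{1-t}\ \wid(T_\#\gamma_n)\le\E\,\wid\big((T_{t,W_t})_\#\gamma_n\big).
\end{equation}

\emph{Step 2: Sobolev maps.} By \eqref{eq:wfacts}, both sides of \eqref{eq:local} are $\sqrt d$-Lipschitz functions of $T\in L^2(\gamma_n;\R^d)$. So \eqref{eq:local} holds for every generator. For $T\in C_c^\infty$ we have, uniformly in $x$,
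\[
T_{t,x}(z)=T(x)+\sqrt{1-t}\,DT(x)z+O\big((1-t)|z|^2\big).
\]
By \eqref{eq:wfacts}, the right side of \eqref{eq:local} is $\sqrt{1-t}\,\E\|DT(W_t)\|_*+O(1-t)$. Dividing by $\sqrt{1-t}$ and letting $t\uparrow1$ gives $\wid(T_\#\gamma_n)\le\En(T)$. By density this holds on the Gaussian Sobolev space $W^{1,2}(\gamma_n)$.

\emph{Step 3: bounded variation.} Suppose $\En(T)<\infty$. For $0<r<1$, let $k_r(x,\cdot)$ be the density of $N(rx,(1-r^2)\Id)$, and put $T^r(x)=\int k_r(x,x')T(x')\,dx'$. Then $T^r\in W^{1,2}(\gamma_n)$, and $T^r\to T$ in $L^2(\gamma_n)$ as $r\uparrow1$. Also
\[
DT^r(x)=r\int k_r(x,x')\,DT(dx'),\qquad \int k_r(x,x')\varphi(x)\,dx=\varphi(x').
\]
Hence $\En(T^r)\le r\,\En(T)$. Apply Step 2 to $T^r$ and let $r\uparrow1$.

\emph{Step 4: equality.} If $T=\nabla\psi$ with $\psi$ convex, then $DT$ is a positive semidefinite matrix measure. Its nuclear norm is its trace. Integration by parts and Brenier's theorem give $\En(T)=\E\ip{\nabla\psi(G)}{G}=\wid(T_\#\gamma_d)$. For $n>d$, ignore the extra coordinates. This proves Theorem~\ref{thm:main}. \qed

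\subsection{Minimizing partitions}

The inequality in Theorem~\ref{thm:bubble} follows from Theorem~\ref{thm:main} and \eqref{eq:walls}. By Lemma~\ref{lem:cells}, model partitions give equality. They exist with masses $\pi$ exactly when a congruent copy of the codebook fits in $\R^n$.

Conversely, suppose $T=\sum_ic_i\mathbf 1_{B_i}$ has $\En(T)=I(\pi)$. A change of variables and Fubini's theorem give $\E\,\En(T_{t,W_t})=\sqrt{1-t}\,\En(T)$. Applying Theorem~\ref{thm:main} to $T_{t,W_t}$, we find
\[
\E I(p_t)\le\sqrt{1-t}\,I(\pi).
\]
By \eqref{eq:deficit}, $\Gamma_r=0$ almost surely for almost every $r$. So for some $r$ and $x$, the partition $((B_i-x)/\sqrt{1-r})_i$ gives equality in Lemma~\ref{lem:moment}, and is a model partition. Translating and dilating a model partition changes only its offsets. Hence $(B_i)$ is a model partition. This proves Theorem~\ref{thm:bubble}. \qed

\section{Proof of Theorem~\ref{thm:noise} (Non-Commitment)}\label{app:noise}

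\begin{lemma}[soft assignments]\label{lem:soft}
Let $p$ be a Lipschitz map from $\R^N$ into a compact subset of the open simplex. With expectations under $\gamma_N$,
\[
I(\E p)^2\le\E I(p)\cdot\E\Big[I(p)+\tr\big(Dp^\top L(p)^{-1}Dp\big)\Big].
\]
\end{lemma}

\begin{proof}
Put $b(x)=\lambda(p(x))$. This map is Lipschitz, with $Db=L^{-1}Dp$ almost everywhere. Let $f_r=\max*\,\zeta_r$ be a mollification of the maximum function on $\R^M$. Define a bounded Lipschitz generator on $\R^{N+d}$ by
\[
T_r(x,y)=C^\top\nabla f_r\big(b(x)+Cy\big).
\]
As $r\to0$ it converges almost everywhere to the codeword chosen by the argmax. That codeword has label distribution $\E p$, so the width of the output law tends to $I(\E p)$.

With $A=\nabla^2f_r(b(x)+Cy)\succeq0$, the Jacobian is $DT_r=C^\top A\,[\,Db,\ C\,]$. The nuclear norm of a product is at most the product of the Frobenius norms. Splitting $A$ into two square roots and using Cauchy--Schwarz gives
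\[
\En(T_r)^2\le\E\tr(C^\top AC)\cdot\E\big[\tr(C^\top AC)+\tr(Db^\top A\,Db)\big].
\]
The average of $A$ over $y$ is $\nabla^2(H*\zeta_r)(b(x))$. By Lemma~\ref{lem:cells} this tends to $L(p(x))$ uniformly in $x$, and $\tr(C^\top LC)=I$. Apply Theorem~\ref{thm:main} and let $r\to0$.
\end{proof}

\paragraph{Reductions.}
By \eqref{eq:wfacts}, we may assume $V=c_J$ for a label $J$ with finitely many values and positive masses $\pi$. Let $Y_\tau=X+\sqrt\tau\,\eps$, and let $m_i(\tau,\cdot)$ be the density of $Y_\tau$ on the event $J=i$. The posterior is $p=m/|m|_1$. With $\hat I(m)=|m|_1\,I(m/|m|_1)$, the mean posterior width is
\[
\Theta(\tau)=\int\hat I\big(m(\tau,y)\big)\,dy.
\]
The function $\hat I$ is continuous and has linear growth. So $\Theta(\tau)$ is continuous under convergence of $\Law(J,X)$ in total variation.

We may therefore assume that $X$ is bounded, by projecting it onto a large ball. This does not increase the Lipschitz constant. We may also replace $J$, with a small probability $\eta$, by an independent draw from $\pi$. Then $p\ge\eta\pi$ everywhere. Moreover, $\nabla p_i=\tau^{-1}\Cov(\mathbf 1_{J=i},X\mid Y_\tau=y)$ is bounded for each $\tau>0$.

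\paragraph{The differential inequality.}
We have $\partial_\tau m=\frac12\Delta m$. The function $m$ and its derivatives have Gaussian decay, and $\nabla\hat I$ is bounded on the range of $m$. Differentiating and integrating by parts gives
\[
\Theta'(\tau)=-\frac12\sum_k\int\nabla^2\hat I(m)[\partial_km,\partial_km]\,dy
=\frac12\,\E\Big[\tr\big(Dp^\top L(p)^{-1}Dp\big)(Y_\tau)\Big].
\]
The map $(S,\eps)\mapsto Y_\tau$ is $\sqrt{\Lambda^2+\tau}$-Lipschitz. Apply Lemma~\ref{lem:soft} to the posterior as a function of $(S,\eps)$:
\[
I(\pi)^2\le\Theta\cdot\big(\Theta+2(\Lambda^2+\tau)\Theta'\big)=\frac{d}{d\tau}\Big[(\Lambda^2+\tau)\,\Theta(\tau)^2\Big].
\]
Integrating over $(0,s^2]$ gives $(\Lambda^2+s^2)\Theta(s^2)^2\ge s^2I(\pi)^2$, which is the claim.

\paragraph{Equality.}
Let $X=\Lambda S$, $V=\nabla\psi(S)$ and $\sigma=s/\sqrt{s^2+\Lambda^2}$. Write $S=\E[S\mid X+s\eps]+\sigma G$, where $G$ is standard Gaussian and independent of the observation. Given the observation, $V$ is the gradient of a convex function of $G$. The mean posterior width is therefore $\E\ip{V}{G}$. Since $\E[G\mid S]=\sigma S$, this equals $\sigma\,\E\ip{V}{S}=\sigma\,\wid(\Law V)$. \qed

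\section{Proof of Corollary~\ref{cor:constants} (Interface Constants)}\label{app:constants}

Part (i) follows from Theorem~\ref{thm:bubble} by comparing the tensions term by term.

For part (ii), Theorem~\ref{thm:bubble} shows that $\mathcal P_{n,M}$ is the infimum of $\wid(\mu)$ over uniform laws on $1$-separated sets of $M$ points in $\R^n$. Put $\omega=\E[|G|F_n(|G|)^{1/n}]$. This is the width of the uniform law on the unit ball, because the increasing radial transport is the gradient of a convex function.

\paragraph{Upper bound.}
Take a periodic packing by balls of radius $1/2$ with density $\Delta$ close to $\Delta_n$. Choose the $M$ centers nearest the origin and scale them by $M^{-1/n}$. Their uniform law converges in $W_2$ to the uniform law on the ball of radius $1/(2\Delta^{1/n})$. Now use \eqref{eq:wfacts} and let $\Delta\to\Delta_n$.

\paragraph{Lower bound.}
Let $v_n$ be the volume of the unit ball. We claim that a compactly supported law $\nu$ with density at most $1/(v_nR^n)$ satisfies $\wid(\nu)\ge R\,\omega$.

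By scaling, take $R=1$. Let $\psi$ be the Brenier potential of $\nu$ and let $\psi^*$ be its Legendre transform, so that $\wid(\nu)=\E\psi(G)+\int\psi^*\,d\nu$. For $0<u<1$, let $t(u)$ be the $u$-quantile of $\psi^*$ under $\nu$. The convex set $\{\psi^*\le t(u)\}$ has volume at least $uv_n$, and its support function is at most $\psi+t(u)$.

Urysohn's inequality states that the spherical mean of the support function of a convex body is at least the radius of the ball of equal volume. So the rotational average $\bar\psi$ of $\psi$ satisfies
\[
\bar\psi(y)+t(u)\ge u^{1/n}|y|.
\]
Substitute $y=G$ and $u=F_n(|G|)$, which is uniform on $(0,1)$. Taking expectations proves the claim.

Now let $\mu$ be uniform on a $1$-separated set of $M$ points. Convolve it with the uniform law on a centered cube of side $\ell$. By \eqref{eq:wfacts}, this changes the width by at most $n\ell$. Such a cube contains at most $2^n\Delta_n(\ell+1)^n/v_n$ of the points, since repeating them with period $\ell+1$ gives a packing. The claim therefore yields
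\[
\wid(\mu)\ge\frac{\ell}{\ell+1}\cdot\frac{\omega\,M^{1/n}}{2\Delta_n^{1/n}}-n\ell.
\]
Divide by $M^{1/n}$, let $M\to\infty$, and then let $\ell\to\infty$. \qed

\end{document}
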